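# Shapes of Solution Sets of Uncertain Linear Equations in Static Analysis of Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which sets can occur as the set of possible displacements of a node of a linear elastic structure. The load is known, and the elastic moduli of all members vary independently within a common relative tolerance $\delta\in(0,1)$. Such a set is connected, and it contains a radial segment from $\rho p$ to $p$ for some vector $p$, where $\rho=(1-\delta)/(1+\delta)$. We prove that, up to an arbitrarily small error, there is no other restriction. Every compact set with these two properties is contained in, and arbitrarily close to, the displacement set of a node of a plane truss without crossing bars, loaded by one force at another node. The trusses constructed are very large and have widely different cross-sections. The answer changes if the only load acts at the observed node of a plane structure. The displacement set then has no holes, and for a truss it fills at least the fraction $(1-\delta)/4$ of its convex hull. For braced frames no positive fraction is guaranteed.

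**Keywords:** Uncertain linear equations; Solution set; Interval analysis; Truss; Universality theorem; Bounding ellipsoid

## 1 Introduction

This paper deals with the geometry of the set that worst-case structural analysis tries to enclose. When the elastic moduli are known only to lie in intervals, the displacement of a node ranges over a region of the plane. Calafiore and El Ghaoui [4] bounded solution sets of uncertain linear equations by ellipsoids, using semidefinite programming. Kanno and Takewaki developed such bounds for trusses [7] and for frames [8]. In [8] the quality of a bound is judged by plotting sampled displacements inside the computed ellipse. One may then ask what the region inside can look like. Must it occupy a fair part of the ellipse? Can it be a thin curve, or have holes?

For independent interval coefficients, the solution set is a convex polyhedron in each orthant by the theorem of Oettli and Prager [12]. Trusses behave similarly, because each modulus multiplies a matrix of rank one. Once the signs of the bar elongations are fixed, the conditions on displacements and bar forces are linear, so that the solution set is a finite union of polytopes. The rank-one structure is exploited in enclosure methods [11] and in design optimization [3].

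The closest earlier result is due to Alefeld, Kreinovich and Mayer [1]. They showed that every semialgebraic set is a projection of the solution set of an interval system with general linear dependencies among the coefficients. The intervals may be arbitrarily narrow [2]. These sets can be disconnected, so the systems cannot in general be uniquely solvable for all parameter values. A structure is far more restricted. Its matrix is positive definite for every choice of moduli, and hence no choice can be ruled out by an inconsistent equation. In a truss, moreover, each parameter enters with rank one, and no coefficient is known exactly.

We show that universality survives all these restrictions. Theorem 3.1 determines the Hausdorff closure of the family of displacement sets for each tolerance, and shows that plane trusses are already dense in it. It is an elastic counterpart of Kempe's theorem on curves traced by linkages [9, 10]. The main ingredient is a device that transmits one signal with a variable gain, and transmits a second signal only when that gain is nearly maximal. Theorem 3.2 concerns a plane structure loaded only at the observed node. There the displacement set has no holes, and trusses obey an area bound that braced frames do not.

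Section 2 collects technical lemmas, and section 3 states the model and the results. Section 4 draws an arbitrary path with an idealized system, which section 5 converts into a truss. Section 6 treats the loaded node. Examples and conclusions follow in sections 7 and 8.

## 2 Preliminary results

We write $\|\cdot\|$ for the $l_\infty$-norm, $\mathbf 1$ for the vector of ones, and $e_i$ for the unit coordinate vectors. For a compact set $X$, let $X^\varepsilon$ be the set of points within distance $\varepsilon$ of $X$. The Hausdorff distance is denoted by $d_{\rm H}$, and the segment between $p$ and $q$ by $[p,q]$.

**Lemma 2.1.** *Let $X\subset\mathbb R^\mu$ be compact and connected, $p\in X$, and $\varepsilon>0$. There is a polygonal path $\Gamma$ starting at $p$ with $d_{\rm H}(\Gamma,X)\le\varepsilon$.*

*Proof.* The points reachable from $p$ by finitely many jumps of length at most $\varepsilon$ within $X$ form an open and closed subset of $X$, hence all of $X$. Visit every point of a finite $\varepsilon$-net of $X$ by such jumps. □

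**Lemma 2.2 (rigid limit).** *Let $P(a)$ and $Q(a)$ be positive semidefinite matrices depending continuously on $a$ in a compact set. Suppose that the columns of a fixed matrix $Z$ are a basis of $\ker P(a)$, and that $Z^{\rm T}Q(a)Z$ is positive definite, for every $a$. Then $\eta^{-1}P+Q$ is positive definite for $\eta>0$, and*

$$(\eta^{-1}P+Q)^{-1}\to Z(Z^{\rm T}QZ)^{-1}Z^{\rm T}\qquad(\eta\to0)$$

*uniformly in $a$.*

*Proof.* Complete $Z$ to a basis. In this basis the matrix has diagonal blocks $Q_{11}$ and $\eta^{-1}P_{22}+Q_{22}$, and off-diagonal block $Q_{12}$. Both $Q_{11}$ and $P_{22}$ are uniformly positive definite. The Schur complement of $Q_{11}$ is at least $\eta^{-1}P_{22}$, so its inverse is $O(\eta)$. Block inversion gives the assertion. □

A *linkage* consists of finitely many distinct nodes in the plane, some of which are supports, and bars between them. A *flex* assigns a displacement $u_P$ to each node $P$, with $u_P=0$ at supports and $(P-Q)^{\rm T}(u_P-u_Q)=0$ for each bar $PQ$. The next lemma is a simple instance of the synthesis of spring networks studied in [5, 6].

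**Lemma 2.3.** *Let $T_1,\dots,T_m:\mathbb R^n\to\mathbb R^2$ be linear maps. There are a linkage, a linear isomorphism from $\mathbb R^n$ onto its space of flexes, and distinct free nodes $P_1,\dots,P_m$, such that the flex corresponding to $v$ moves $P_k$ by $T_kv$.*

*Proof.* Begin with $n$ free nodes, each tied to its own support by a vertical bar. Let $v$ be the vector of their horizontal displacements. We shall only add free nodes that are joined, by two non-collinear bars, to existing nodes or new supports. Every flex extends uniquely to such a node. Auxiliary nodes can always be placed so as to avoid any given finite set.

Suppose that a node $P$ moves by $\sigma(v)d$, where $\sigma$ is a linear form and $d\ne0$. We claim that a node at any unoccupied point $P'$ can be made to move by $\sigma(v)d'$, for any $d'\ne0$. Choose $Q$ off the line $PP'$ with $(Q-P)^{\rm T}d\ne0$ and $(Q-P')^{\rm T}d'\ne0$. Define $e$ by

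$$(Q-P)^{\rm T}(e-d)=0,\qquad (Q-P')^{\rm T}(e-d')=0 .$$

Join $Q$ to $P$, and to a support by a bar perpendicular to $e$. Join $P'$ to $Q$, and to a support by a bar perpendicular to $d'$. Both pairs of bars are non-collinear, and $u_Q=\sigma(v)e$, $u_{P'}=\sigma(v)d'$.

Given two forms obtained in this way, make nodes at $R-e_1$ and $R-e_2$ move by $\sigma_1e_1$ and $\sigma_2e_2$. A node at $R$ joined to both moves by $(\sigma_1,\sigma_2)$. A node at $R+e_1+e_2$, joined to $R$ and vertically to a support, moves by $(\sigma_1+\sigma_2)e_1$. Thus all linear forms, and then all pairs of them, are obtained from $v_1,\dots,v_n$. □

## 3 Uncertain structures and their response sets

Fix $0<\delta<1$, and put $\rho=(1-\delta)/(1+\delta)$. A *structure* with $s$ members has the equilibrium equations

$$K(a)u=f,\qquad K(a)=\sum_{i=1}^s a_iK_i,\qquad a\in\mathcal A=[1-\delta,1+\delta]^s. \tag{1}$$

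Here $a_i$ is the elastic modulus divided by its nominal value, each $K_i$ is positive semidefinite, and $K(\mathbf 1)$ is positive definite. This is the model of [8] with a certain load and a common relative tolerance.

In a *plane truss*, each member is a pin-jointed bar of arbitrary positive cross-sectional area, and $K_i=b_ib_i^{\rm T}$. A *braced frame* may also contain beam elements.

Let $u(a)=K(a)^{-1}f$. For a matrix $G$ with $\mu$ columns, define

$$\mathcal U=\{u(a)\mid a\in\mathcal A\},\qquad \mathcal U_G=\{G^{\rm T}u\mid u\in\mathcal U\}.$$

We call $\mathcal U_G$ the *response set*.

**Theorem 3.1.** *For a nonempty compact set $X\subset\mathbb R^\mu$, the following conditions are equivalent.*

(a) *$X$ is connected and contains $[\rho p,p]$ for some $p\in\mathbb R^\mu$, where $p=0$ is allowed.*

(b) *For every $\varepsilon>0$ there is a plane truss of the form (1), without crossing bars and loaded by a single unit force, such that*

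$$X\subseteq\mathcal U_G\subseteq X^\varepsilon .$$

*Here $G^{\rm T}u$ lists $\mu$ displacement components of unloaded nodes. If $\mu=2$, it is the displacement of one node.*

(c) *$X$ is a Hausdorff limit of response sets of structures (1), with arbitrary $K_i$, $f$ and $G$.*

Clearly (b) implies (c). Each response set is connected. Since $u(\tau\mathbf 1)=u(\mathbf 1)/\tau$, it contains $[\rho p,p]$ with $p=G^{\rm T}u((1-\delta)\mathbf 1)$. Both properties pass to Hausdorff limits, so (c) implies (a). The remaining implication is proved in sections 4 and 5.

**Theorem 3.2.** *Let a plane structure (1) carry a single nonzero force, and let $\mathcal U_G\subset\mathbb R^2$ be the displacement set of the node at which it acts.*

(i) *Each line perpendicular to the force meets $\mathcal U_G$ in a segment, a point, or not at all. In particular, $\mathcal U_G$ has no holes.*

(ii) *For a truss, $\mathcal U_G$ lies in a possibly degenerate parallelogram $\mathcal R$ with*

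$$\operatorname{area}(\mathcal U_G)\ge\frac{1-\delta}{4}\operatorname{area}(\mathcal R).$$

*Hence it fills at least the fraction $(1-\delta)/4$ of its convex hull, and $(1-\delta)/(2\pi)$ of its bounding ellipse of minimum area.*

(iii) *For every $\delta$, there are braced frames for which $\operatorname{area}(\mathcal U_G)/\operatorname{area}(\operatorname{conv}\mathcal U_G)$ is arbitrarily small.*

## 4 Cascades

### 4.1 Definition

A *cascade* is a sequence of cells $1,\dots,s$, each of type D or F. Cell $i$ multiplies its input by a gain $x_i\in[\rho,1]$. The cell outputs $w_i$ and the output $\Phi$ of the cascade are

$$w_i=x_i\Big(\phi_i+\sum_{j<i}L_{ij}w_j\Big),\qquad \Phi(x)=\sum_i w_ig_i, \tag{2}$$

with constants $\phi_i,L_{ij}\in\mathbb R$ and $g_i\in\mathbb R^\mu$. We require that $L_{ij}=0$ if cells $i$ and $j$ have the same type, and that $\phi_i=0$ and $g_i=0$ if cell $i$ has type F. We put $L_{ij}=0$ for $j\ge i$, and write $\operatorname{Im}\Phi=\Phi([\rho,1]^s)$.

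These rules have a mechanical meaning. Call a linear combination of outputs of D-cells a *displacement signal*. Call a constant plus a linear combination of outputs of F-cells a *force signal*. A D-cell is a flexibility, which turns a force signal into a displacement signal. An F-cell is a stiffness, which does the reverse. The output $\Phi$ consists of displacement signals.

### 4.2 A device that detects the maximal gain

Let $N\ge1$ and $\alpha=N^{-1/2}$. The device has a main input $C$ and a side input $A_0$, which are signals of the same kind. It has $3N$ cells, with gains $x_j^+,x_j^-,x_j^0$, and computes

$$w_j^\pm=x_j^\pm(A_{j-1}\pm\alpha C),\qquad A_j=x_j^0\,\frac{w_j^++w_j^-}{2},\qquad j=1,\dots,N.$$

Its side output is $A_N$, and its main output is

$$W=\frac\alpha2\sum_{j=1}^N(w_j^+-w_j^-).$$

The cells with gains $x_j^\pm$ have the type that accepts $C$, and those with gains $x_j^0$ have the other type. Thus $A_N$ has the same kind as $C$, and $W$ has the other kind. The device can therefore take the place of a single cell with input $C$.

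**Lemma 4.1.** *For all gains in $[\rho,1]$,*

$$W=\xi C+\alpha\beta A_0,\qquad A_N=\ell A_0+\alpha\theta C,$$

*where the coefficients depend only on the gains and satisfy*

$$\xi\in[\rho,1],\qquad \ell\in[0,1],\qquad |\beta|\le1,\qquad |\theta|\le1,\qquad \ell(1-\xi)\le\alpha^2 .$$

*If all $x_j^\pm$ equal $x$, then $\xi=x$, $\beta=\theta=0$ and $\ell=x^N\prod_jx_j^0$.*

*Proof.* Put $m_j=(x_j^++x_j^-)/2$ and $d_j=(x_j^+-x_j^-)/2$. Then

$$\rho\le m_j-|d_j|\le m_j+|d_j|\le1, \tag{3}$$

and the equations of the device become

$$A_j=x_j^0(m_jA_{j-1}+\alpha d_jC),\qquad W=\alpha\sum_j(d_jA_{j-1}+\alpha m_jC).$$

Hence $A_j=\ell_jA_0+\alpha\theta_jC$, where $\ell_0=1$, $\theta_0=0$ and

$$\ell_j=x_j^0m_j\ell_{j-1},\qquad \theta_j=x_j^0(m_j\theta_{j-1}+d_j).$$

By (3) and induction, $0\le\ell_j\le1$ and $|\theta_j|\le1$. Put $\ell=\ell_N$ and $\theta=\theta_N$. Substitution into $W$ gives

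$$\xi=\frac1N\sum_j(m_j+d_j\theta_{j-1}),\qquad \beta=\sum_jd_j\ell_{j-1}.$$

By (3), $\xi\in[\rho,1]$ and

$$|\beta|\le\sum_j(1-m_j)\ell_{j-1}\le\sum_j(\ell_{j-1}-\ell_j)\le1 .$$

Let $S=\sum_j(1-m_j)$. Then $\ell\le\prod_jm_j\le e^{-S}$, and (3) gives $1-\xi\le2S/N$. Therefore $\ell(1-\xi)\le2Se^{-S}/N\le1/N$. The last assertion follows by putting $d_j=0$. □

### 4.3 Drawing a path

**Proposition 4.2.** *Let $\Phi$ be a cascade with at least one cell, and let $p=\Phi(\mathbf 1)$. For every $q\in\mathbb R^\mu$ and $\varepsilon>0$ there is a cascade $\Phi'$ with*

$$\Phi'(\mathbf 1)=q,\qquad d_{\rm H}\big(\operatorname{Im}\Phi',\ \operatorname{Im}\Phi\cup[p,q]\big)\le\varepsilon .$$

*Proof.* Replace each cell $i$ by a copy of the device, with main output $W_i$ and main input

$$C_i=\phi_i+\sum_{j<i}L_{ij}W_j .$$

Start a side signal as the constant force signal $1$, and pass it through devices $1,\dots,s$ in this order. Whenever its kind is not the one required by the next device, convert it by one extra cell. Do likewise at the end, so that the final side signal $A$ is a displacement signal. Then

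$$\Phi'=\sum_iW_ig_i+A\,(q-p)$$

is the output of a cascade.

Fix arbitrary gains, and let $\xi_i$ and $\ell_i$ be the coefficients of device $i$. By Lemma 4.1, each output of a device is bounded in absolute value by the sum of the absolute values of its two inputs. The inputs and outputs of all devices are thus bounded independently of $N$ and of the gains. With constants equally independent, it follows that

$$W_i=\xi_iC_i+O(\alpha),\qquad A=\ell+O(\alpha),$$

where $\ell$ is the product of all the $\ell_i$ and the gains of the extra cells. Comparison with (2), by induction on $i$, yields

$$\Phi'=\Phi(\xi)+\ell\,(q-p)+O(\alpha),\qquad \xi\in[\rho,1]^s,\quad \ell\in[0,1]. \tag{4}$$

Moreover, $\ell(1-\xi_i)\le\alpha^2$ for every $i$.

If $\ell\le\alpha$, then (4) is within $O(\alpha)$ of $\operatorname{Im}\Phi$. If $\ell>\alpha$, then $\|\xi-\mathbf 1\|<\alpha$, so that $\Phi(\xi)=p+O(\alpha)$. In this case (4) is within $O(\alpha)$ of $[p,q]$.

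Conversely, let $x\in[\rho,1]^s$, and set all gains $x_j^\pm$ of device $i$ equal to $x_i$. Then $\Phi'=\Phi(x)+\ell(q-p)$ exactly. Choosing all $x_j^0=\rho$ gives $\ell\le\rho^N$, so every point of $\operatorname{Im}\Phi$ is approximated. Next take $x=\mathbf 1$, and set the extra gains to $1$. As the $x_j^0$ vary, $\ell$ takes every value in $[\rho^N,1]$, so every point of $[p,q]$ is approximated. In particular, $\Phi'(\mathbf 1)=q$. A sufficiently large $N$ completes the proof. □

The side signal inspects every cell of $\Phi$, including the cells that carry the side signals of earlier steps. This is why the step can be repeated.

**Proposition 4.3.** *If $X$ satisfies condition (a) of Theorem 3.1, then for every $\varepsilon>0$ there is a cascade with $d_{\rm H}(\operatorname{Im}\Phi,X)\le\varepsilon$.*

*Proof.* One D-cell with $\phi_1=1$ and $g_1=p$ has image $[\rho p,p]\subseteq X$, and satisfies $\Phi(1)=p$. Lemma 2.1 gives a path from $p$, with $k\ge1$ segments, at Hausdorff distance at most $\varepsilon/2$ from $X$. Apply Proposition 4.2 to these segments in turn, each time with error $\varepsilon/(2k)$. □

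## 5 Realization by plane trusses

### 5.1 A stiffness matrix for a cascade

A cascade transmits signals in one direction, whereas a stiffness matrix is symmetric. The reverse influence can be made small by scaling.

Let $\mathrm D\neq\emptyset$ and $\mathrm F$ be the index sets of the two types of cells. Define a homeomorphism $a\mapsto x$ from $[1-\delta,1+\delta]^s$ onto $[\rho,1]^s$ by

$$x_i=\frac{1-\delta}{a_i}\quad(i\in\mathrm D),\qquad x_j=\frac{a_j}{1+\delta}\quad(j\in\mathrm F).$$

For $\eta>0$ and $j\in\mathrm F$, let $c_j\in\mathbb R^{\mathrm D}$ have the components $c_{ji}=\eta^{j-i}L_{ji}-\eta^{i-j}L_{ij}$. Put

$$K^\circ(a)=\sum_{i\in\mathrm D}x_i^{-1}e_ie_i^{\rm T}+\sum_{j\in\mathrm F}x_jc_jc_j^{\rm T},\qquad f^\circ_i=\eta^i\phi_i,\qquad H^{\rm T}v=\sum_{i\in\mathrm D}\eta^{-i}v_ig_i .$$

This matrix is positive definite and has the form $K^\circ(a)=\sum_ia_ib_ib_i^{\rm T}$ with constant vectors $b_i$.

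**Lemma 5.1.** *Let $v=K^\circ(a)^{-1}f^\circ$. As $\eta\to0$, we have $H^{\rm T}v\to\Phi(x)$ and $(f^\circ)^{\rm T}v\to0$, uniformly in $a$.*

*Proof.* Put $w_i=\eta^{-i}v_i$ for $i\in\mathrm D$, and $w_j=\eta^{-j}x_jc_j^{\rm T}v$ for $j\in\mathrm F$. The rows of $K^\circ v=f^\circ$ for $i\in\mathrm D$, and the definition of $w_i$ for $i\in\mathrm F$, both become

$$w_i=x_i\Big(\phi_i+\sum_{j<i}L_{ij}w_j-\sum_{j>i}\eta^{2(j-i)}L_{ji}w_j\Big).$$

This is an $O(\eta^2)$ perturbation of the triangular system (2), whose inverse is bounded on $[\rho,1]^s$. Hence $w$ converges uniformly to the solution of (2). Finally, $H^{\rm T}v=\sum_iw_ig_i$ and $(f^\circ)^{\rm T}v=\sum_i\eta^{2i}\phi_iw_i$. □

### 5.2 Construction of the truss

Consider a structure with modulus box $\mathcal A$. We say that it *simulates $\Phi$ within $\varepsilon$* if there are continuous maps $\pi:\mathcal A\to[\rho,1]^s$ and $\iota:[\rho,1]^s\to\mathcal A$ such that $\pi\circ\iota$ is the identity and

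$$\|G^{\rm T}u(a)-\Phi(\pi(a))\|\le\varepsilon\qquad(a\in\mathcal A).$$

**Proposition 5.2.** *Every cascade with a D-cell is simulated within any $\varepsilon>0$ by a truss of the kind described in Theorem 3.1 (b).*

*Proof.* *Step 1: assembly.* Fix $\eta$ so that the error in Lemma 5.1 is at most $\varepsilon/3$. By Lemma 2.3, there is a linkage with flexes parametrized by $v\in\mathbb R^{\mathrm D}$ that has the following distinct nodes:

- for each cell $i$, a node moving by $(b_i^{\rm T}v,0)$;
- a node moving by $((f^\circ)^{\rm T}v,0)$;
- observed nodes whose displacement components, taken in pairs, are those of $H^{\rm T}v$, with a zero appended if $\mu$ is odd.

Tie the node of cell $i$ to a new support by a horizontal bar of nominal axial stiffness $1$ and relative modulus $a_i$. Give all linkage bars a large nominal stiffness $\kappa$, and let their moduli be uncertain too. Apply a unit horizontal force at the node moving by $((f^\circ)^{\rm T}v,0)$.

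The stiffness matrix is $\kappa P+Q$, where $P$ comes from the linkage. For all moduli, $\ker P$ is the space of flexes. On this space $Q$ reduces to $K^\circ(a)$, and the load reduces to $f^\circ$. By Lemma 2.2, the response is uniformly within $\varepsilon/3$ of $H^{\rm T}K^\circ(a)^{-1}f^\circ$ when $\kappa$ is large. This truss simulates $\Phi$ within $2\varepsilon/3$. The map $\pi$ reads the gains from the $s$ horizontal bars, and $\iota$ assigns nominal moduli to the other bars.

*Step 2: general position.* With the bar stiffnesses fixed, the response depends continuously on the node positions, uniformly in the moduli. At the cost of a further $\varepsilon/3$, move the nodes so that no three are collinear and no three bars share an interior point. Only finitely many proper algebraic conditions have to be avoided.

*Step 3: removal of crossings.* Insert a joint at each crossing. Each piece of a bar keeps its cross-section and receives its own uncertain modulus.

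The new truss is stable. Indeed, if no piece elongates, then no old bar elongates, so the old nodes stay fixed. Each new joint is then fixed in two independent directions.

Equilibrium at an unloaded crossing makes the two adjacent pieces of each bar carry the same force. An old bar therefore acts as before, with modulus equal to the length-weighted harmonic mean of the moduli of its pieces. This mean lies in $[1-\delta,1+\delta]$. Compose $\pi$ with these means, and let $\iota$ assign equal moduli to all pieces of a bar. □

### 5.3 Proof of Theorem 3.1

Assume (a), and take $\Phi$ from Proposition 4.3. Adding $2\mu$ D-cells with constant inputs gives the cascade

$$\Psi(x,x',x'')=\Phi(x)+\frac{2\varepsilon}{1-\rho}(x'-x''),\qquad x',x''\in[\rho,1]^\mu .$$

Take a truss that simulates $\Psi$ within $\varepsilon$. Then $\mathcal U_G\subseteq X^{4\varepsilon}$.

Let $q\in X$, and choose $x$ with $\|\Phi(x)-q\|\le\varepsilon$. For $\|h\|\le2\varepsilon$, put

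$$x'=\frac{1+\rho}{2}\mathbf 1+\frac{1-\rho}{4\varepsilon}h,\qquad x''=\frac{1+\rho}{2}\mathbf 1-\frac{1-\rho}{4\varepsilon}h .$$

Then $\Psi(x,x',x'')=\Phi(x)+h$. The response $r(h)$ of the truss at the moduli $\iota(x,x',x'')$ is continuous in $h$, and $\|r(h)-q-h\|\le2\varepsilon$. Thus $h\mapsto h+q-r(h)$ maps the cube $\|h\|\le2\varepsilon$ into itself. Brouwer's theorem gives a fixed point, at which $r(h)=q$. Hence $X\subseteq\mathcal U_G$. Since $\varepsilon$ is arbitrary, (b) follows. □

*Remark 5.3.* Condition (b) holds equally for rigidly jointed frames. Replace every bar in Proposition 5.2 by a beam element with a small second moment of area $\eta$. After the rotations are condensed out, the stiffness matrix differs from that of the truss by $O(\eta)$, uniformly in the moduli. The simulation property is therefore retained. ■

## 6 Displacement of the loaded node

This section proves Theorem 3.2. Use the coordinates

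$$t(a)=f^{\rm T}u(a),\qquad y(a)=g^{\rm T}u(a),$$

where $y$ is a displacement component of the loaded node independent of $t$. Subtracting a multiple of $f$ from $g$, we may assume that $y(\mathbf 1)=0$. Area ratios are unaffected by this change of coordinates.

The compliance $t$ is nonincreasing in each $a_i$, and its range is

$$I=\Big[\frac{t(\mathbf 1)}{1+\delta},\ \frac{t(\mathbf 1)}{1-\delta}\Big].$$

Uniform scaling of the moduli shows that $I\times\{0\}\subseteq\mathcal U_G$.

### 6.1 Absence of holes

Fix $c\in I$. For $a\in\mathcal A$ and $|\tau|\le2\delta$, let $a^\tau$ be the componentwise projection of $a+\tau\mathbf 1$ onto $\mathcal A$. As $\tau$ increases, $t(a^\tau)$ runs through $I$, so it equals $c$ for some $\tau$.

Suppose that this happens for $\tau<\tau'$. The matrix $K(a^\tau)^{-1}-K(a^{\tau'})^{-1}$ is positive semidefinite, and its quadratic form vanishes at $f$. Hence $u(a^\tau)=u(a^{\tau'})$.

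Thus $a\mapsto y(a^\tau)$, with $\tau$ chosen so that $t(a^\tau)=c$, is a well-defined function on $\mathcal A$. Its graph is compact, so it is continuous. Its image is the slice of $\mathcal U_G$ at $t=c$, which is therefore an interval. Every point outside $\mathcal U_G$ can then escape to infinity along a line $t=\mathrm{const}$. This proves (i). □

### 6.2 Area bound for trusses

The next lemma uses the convexity obtained by fixing the signs of elongations, as in [3, 12].

**Lemma 6.1.** *Suppose that $K_i=b_ib_i^{\rm T}$ for all $i$, and that $f\ne0$. For every $u\in\mathcal U$ there are $u^+$ and $u^-$ such that $[u,u^+]$ and $[u,u^-]$ lie in $\mathcal U$, and*

$$f^{\rm T}u^+\le f^{\rm T}u\le f^{\rm T}u^-,\qquad f^{\rm T}u^-\ge(1+\delta)^2f^{\rm T}u^+ .$$

*Proof.* Let $u=u(a)$, $z_i=b_i^{\rm T}u$ and $t=f^{\rm T}u=\sum_ia_iz_i^2$. Define

$$\psi_i^\pm(e)=\begin{cases}(1\pm\delta)e^2&\text{if }ez_i>0,\\ a_ie^2&\text{otherwise},\end{cases}\qquad E^\pm(v)=2f^{\rm T}v-\sum_i\psi_i^\pm(b_i^{\rm T}v).$$

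The function $E^\pm$ is continuously differentiable and tends to $-\infty$ at infinity. Let $u^\pm$ maximize it, and put $z_i^\pm=b_i^{\rm T}u^\pm$. Stationarity gives $K(a^\pm)u^\pm=f$, where $a_i^\pm=1\pm\delta$ if $z_iz_i^\pm>0$, and $a_i^\pm=a_i$ otherwise. Hence $\max E^\pm=f^{\rm T}u^\pm$. Since $a^-\le a\le a^+$, we have $f^{\rm T}u^+\le t\le f^{\rm T}u^-$.

For $0\le\theta\le1$, the bar forces $(1-\theta)a_iz_i+\theta a_i^\pm z_i^\pm$ are in equilibrium with $f$. Each equals the elongation $(1-\theta)z_i+\theta z_i^\pm$ times a number between $a_i$ and $a_i^\pm$. Indeed, either $z_i$ and $z_i^\pm$ have the same sign, or $a_i^\pm=a_i$. Thus $[u,u^\pm]\subseteq\mathcal U$.

We have $f=\sum_ia_iz_ib_i$, and $2a_iz_ie-\psi_i^+(e)\le a_i^2z_i^2/(1+\delta)$ for all $e$. This bounds $E^+$ from above. Maximizing $E^-(\theta u)$ over $\theta>0$ bounds $\max E^-$ from below. The results are

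$$f^{\rm T}u^+\le\frac{\sum_ia_i^2z_i^2}{1+\delta},\qquad f^{\rm T}u^-\ge\frac{t^2}{(1-\delta)\sum_iz_i^2}. \tag{5}$$

Finally, $2a_i\ge a_i^2+1-\delta^2$. Multiply by $z_i^2$, sum, and use the arithmetic–geometric mean inequality. This gives Kantorovich's inequality

$$t^2\ge(1-\delta^2)\Big(\sum_iz_i^2\Big)\Big(\sum_ia_i^2z_i^2\Big).$$

Together with (5), it proves the last assertion. □

*Proof of Theorem 3.2 (ii).* Let $h_+=\max y$, $h_-=-\min y$ and $h=h_++h_-$. Then $h_\pm\ge0$, and $\mathcal U_G$ lies in $\mathcal R=I\times[-h_-,h_+]$. We may assume that $h>0$.

Apply Lemma 6.1 at a point where $y=h_+$. The two segments cover adjacent intervals of the $t$-axis, of total length

$$f^{\rm T}u^--f^{\rm T}u^+\ge2\delta f^{\rm T}u^+\ge\frac{2\delta\,t(\mathbf 1)}{1+\delta}=(1-\delta)|I| .$$

At the fraction $\theta$ of either segment we have $y\ge h_+-\theta h$, because its far end satisfies $y\ge-h_-$. By (i), the region between the segments and the $t$-axis belongs to $\mathcal U_G$. The part of $\mathcal U_G$ above the axis therefore has area at least

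$$(1-\delta)|I|\int_0^1\max\{h_+-\theta h,0\}\,d\theta=(1-\delta)|I|\,\frac{h_+^2}{2h}.$$

The same bound with $h_-$ holds below the axis. Since $h_+^2+h_-^2\ge h^2/2$, the total area is at least $(1-\delta)|I|h/4$.

The convex hull of $\mathcal U_G$ lies in $\mathcal R$. Every parallelogram lies in an ellipse of $\pi/2$ times its area, which gives the last assertion. □

### 6.3 Failure of the area bound for frames

A beam has more than one deformation mode. One mode can carry the load while another takes part in a cascade.

Let $s$ be odd. Consider a simple chain of cells of types D, F, D, …, D, with output $\Phi(x)=x_1\cdots x_s$. Take $b_i$, $f^\circ$ and $H$ from section 5.1, and introduce further coordinates $v'\in\mathbb R^s$. Lemma 2.3 gives a linkage whose flexes are parametrized by $(v,v')$, with nodes moving by $(b_i^{\rm T}v,v_i')$ for $i=1,\dots,s$, and one node moving by

$$\Big((f^\circ)^{\rm T}v+s^{-1/2}\sum_iv_i',\ \ H^{\rm T}v\Big).$$

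Observe this last node, and load it by a unit horizontal force.

Pin the $i$th node to the tip of a horizontal cantilever of length $1$, area $1$, second moment of area $1/3$, and modulus $a_i$. The tip rotation is free, so the cantilever has stiffness $a_i$ in both directions. Make the linkage bars very stiff, and choose $\eta$ small. By Lemmas 2.2 and 5.1, the displacement of the observed node is, uniformly in all moduli, as close as we please to

$$\Big(\frac1s\sum_{i=1}^s\frac1{a_i},\ \ \prod_{i=1}^sx_i\Big). \tag{6}$$

If $\prod_ix_i\ge1/s$, then $\sum_i(1-x_i)\le\ln s$. In that case the first coordinate of (6) is within $O(s^{-1}\ln s)$ of its value at $x=\mathbf 1$. This value tends to $t^*=1/(1-\delta^2)$ as $s\to\infty$. Hence the displacement sets lie in shrinking neighborhoods of

$$\Big(\Big[\frac1{1+\delta},\frac1{1-\delta}\Big]\times\{0\}\Big)\cup\big(\{t^*\}\times[0,1]\big),$$

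and their areas tend to zero.

On the other hand, the choices $a=(1\pm\delta)\mathbf 1$ and $x=\mathbf 1$ give points converging to $(1/(1\pm\delta),0)$ and $(t^*,1)$. These span a triangle of positive area. This proves (iii). □

## 7 Examples

Let $\delta=0.1$, the tolerance of the moduli in the experiments of [8].

**Example 7.1 (a hollow ellipse).** Let $X$ be an ellipse passing through the origin, regarded as a curve. Theorem 3.1 gives a truss for which the displacement set of one node is a ring containing $X$ and lying in $X^\varepsilon$. Every bounding ellipsoid contains the whole region enclosed by $X$, but the realizable displacements have area $O(\varepsilon)$.

Applied to the filled ellipse, the theorem gives a second truss. The two displacement sets have convex hulls within $\varepsilon$ of each other, so even the best convex bounds barely distinguish them. By contrast, if a truss is loaded only at the observed node, at least 22.5% of the convex hull is realizable. ■

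**Example 7.2 (holes and signatures).** Let $X$ be a finite square grid containing the origin. For small $\varepsilon$, each square encloses a hole of $\mathcal U_G$. The number of holes is therefore unbounded, for this and every other tolerance. Likewise, any connected signature written through the origin is, to any accuracy, the displacement set of a node of a truss. ■

## 8 Conclusions

For a certain load and a common relative tolerance on all moduli, we have determined the Hausdorff limits of the response sets of linear elastic structures. They are exactly the compact connected sets that contain the radial segment produced by scaling all moduli together. Plane trusses without crossings approximate all of them. When the only load acts at the observed node of a plane structure, holes are excluded. In that case a truss, unlike a braced frame, always fills a definite fraction of the convex hull.

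The universality theorem is an approximation theorem. Its proof produces very large trusses with widely different cross-sections, and gives no useful estimate of their size. It remains open how many bars a given shape requires, which polygons occur exactly, and what the best constant in Theorem 3.2 (ii) is.
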